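\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\Dist}{\mathsf{D}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
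\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[itemize]{leftmargin=1.5em,itemsep=0.3em,topsep=0.4em}
\setlist[enumerate]{leftmargin=1.7em,itemsep=0.3em,topsep=0.4em}

\title{The Polynomial-Time Permuted Codes Conjecture is False}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permuted codes conjecture of Christ, Golowich, Gunn, Moitra, and Wichs
predicts that random codewords of any linear code with polynomial dual distance
become pseudorandom once the coordinates and the symbols are secretly permuted
and constant noise is added. It is a cryptographic counterpart of the low-degree
conjecture, and it was proposed as a foundation for pseudorandom codes and
watermarking. The published counterexamples to the low-degree conjecture do not
refute it.

We disprove the conjecture over every fixed finite field. We give explicit binary
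codes of length $n$ and dual distance $\Omega(n)$ for which a deterministic
polynomial-time test distinguishes $O(\log n)$ permuted noisy codewords from
uniform strings, at every resampling rate up to $0.356$. The number of samples is
optimal up to a constant factor, even for unbounded tests. Every fixed rate below
one is reached over a large enough fixed field. The attack applies to every
algebraic-geometry code of growing dimension over a fixed field, at every
resampling rate below the Johnson radius. It also refutes the general permuted
puzzles conjecture, and it lets an adversary learn a detector for single
codewords without the key.

The test interpolates a space of polynomials in $O(\log n)$ variables that vanish
to high order near all observed columns. It then looks for a common zero of high
multiplicity that survives the deletion of any few columns.
\end{abstract}
\newpage
\tableofcontents
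\newpage

\section{Introduction}
\label{sec:introduction}

Suppose that a distribution is uniform on every small set of coordinates, that
its coordinates have been shuffled, and that it has passed through a noisy
channel. Can an efficient algorithm still tell it from uniform? Conjectures in
both statistics and cryptography predict that it cannot.

\paragraph{The low-degree conjecture.}
The statistical version is due to Hopkins \cite{Hop18}. Buhai, Hsieh, Jain, and
Kothari \cite{BHJK25} refuted it for quasipolynomial time. Mao \cite{Mao26} then
refuted it for polynomial time, with random graphs that are uniform on any
polylogarithmic number of edges. The first example relies on a few special rows,
which have to be found by exhaustive search. The second has only polylogarithmic
independence. Thus the prediction could still hold for independent samples with
polynomial independence, which is the setting used in cryptography.

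\paragraph{The permuted codes conjecture.}
Let $C\leq\FF_q^n$ be a linear code. Its dual distance exceeds $D$ exactly when
any $D$ coordinates of a uniform codeword are independent and uniform. A
\emph{key} $\sk=(\sigma,\pi_1,\ldots,\pi_n)$ consists of a permutation $\sigma$
of $[n]=\{1,\ldots,n\}$ and $n$ permutations of $\FF_q$. To sample from
$\Dist^{\sk}_{C,\eps}$, draw $c\in C$ uniformly, form the word
\[
  \bigl(\pi_1(c_{\sigma(1)}),\ldots,\pi_n(c_{\sigma(n)})\bigr),
\]
and overwrite each entry, independently with probability $\eps$, by a uniform
symbol. We call $\eps$ the resampling rate.

Christ, Golowich, Gunn, Moitra, and Wichs proposed the following conjecture
\cite[Conjecture~3.1]{CGGMW25} in order to build pseudorandom codes, the
primitive introduced by Christ and Gunn \cite{CG24} for watermarking generative
models. We take the block length as the security parameter.

\begin{conjecture}[Permuted codes conjecture]
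\label{conj}
Let $q$ and $T$ be polynomially bounded in $n$, let $C_n\leq\FF_q^n$ have dual
distance $n^{\Omega(1)}$, and fix $\eps\in(0,1)$. Choose one key $\sk$ uniformly
and keep it secret. Then $T$ independent samples from $\Dist^{\sk}_{C_n,\eps}$
are computationally indistinguishable from $T$ independent uniform words.
\end{conjecture}

Earlier work gives the following evidence and limits.
\begin{itemize}
\item \textbf{An older assumption.}
By \cite[Proposition~3.4]{CGGMW25}, the conjecture follows from the general
permuted puzzles conjecture \cite{BHMW21,BW21}. That conjecture grew out of work
on doubly efficient private information retrieval \cite{BIPW17,CHR17}.

\item \textbf{Few samples.}
Over a fixed alphabet, there is $T=\Omega(\log n)$ for which the samples are
statistically indistinguishable from uniform \cite[Theorem~4.3]{CGGMW25}. The
same paper proves security against read-once branching programs.

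\item \textbf{Known attacks.}
The conjecture fails if the coordinate permutation, the symbol permutations, or
the noise is omitted \cite[Table~1]{CGGMW25}. With all three present, Liu and
Sakzad \cite{LS26} study a test for Reed--Solomon codes that needs
superpolynomially many samples. The rank test of \cite{Mao26} can be read as an
attack on permuted binary codes, but the dual distance of those codes is
polylogarithmic.
\end{itemize}

We show that the conjecture fails even for binary codes of linear dual distance,
and that it fails as soon as the number of samples is a large constant times
$\log n$.

\subsection{Our results}

For a prime power $q$, put
\[
  \eps_q:=1-\frac{1}{\sqrt{1+\sqrt q}}.
\]
Thus $\eps_2=0.3564\ldots$, and $\eps_q\to1$ as $q\to\infty$.

\begin{theorem}[Conjecture~\ref{conj} is false]
\label{thm:main}
Fix a prime power $q$ and a rate $\eps_0\in(0,\eps_q)$. There are a constant
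$c>0$ and linear codes $C_n\leq\FF_q^n$ with the following properties for all
large $n$.
\begin{enumerate}
\item The dual distance of $C_n$ exceeds $cn$, and a generator matrix of $C_n$
can be computed in deterministic polynomial time.
\item A deterministic polynomial-time test distinguishes $T=O(\log n)$ samples
of $\Dist^{\sk}_{C_n,\eps}$ from $T$ uniform words, with both error
probabilities at most $1/n$. The same test works for every key and every
$\eps\in[0,\eps_0]$.
\end{enumerate}
For infinitely many $n$, the minimum distance of $C_n$ also exceeds $cn$.
\end{theorem}

By the statistical bound quoted above, the number of samples is optimal up to a
constant factor.

The codes are standard algebraic-geometry (AG) codes written over a subfield, and
the attack uses no special feature of the curve. We say that $C\leq\FF_q^n$ has
\emph{type $(b,R,k)$} if its restriction to some $bN$ coordinates is the $q$-ary
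image of an AG code over $\FF_{q^b}$ that has length $N$, dimension at least $k$,
and a divisor of degree at most $RN$. Section~\ref{sec:codes} recalls these
terms. Define
\begin{equation}
\label{eq:threshold}
  R_\star(q,b,\eps):=\frac{\bigl(1+(q-1)(1-\eps)^2\bigr)^b-1}{q^b-1}.
\end{equation}

\begin{theorem}[Permuted AG codes are not pseudorandom]
\label{thm:general}
Fix a prime power $q$, an integer $b\geq1$, a rate $\eps_0\in(0,1)$, and
$0<R<R_\star(q,b,\eps_0)$. There is an integer $a$ such that the following holds
with $T=a\lceil\log_2n\rceil$. For every integer $r\geq1$ there are a constant
$k_0$ and a deterministic polynomial-time test on $\FF_q^{T\times n}$ such that,
for all large $n$:
\begin{enumerate}
\item a uniform matrix is accepted with probability at most $n^{-r}$;
\item for every $C\leq\FF_q^n$ of type $(b,R,k_0)$, every key $\sk$, and every
$\eps\in[0,\eps_0]$, a matrix with independent rows from $\Dist^{\sk}_{C,\eps}$
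is accepted with probability at least $1-n^{-r}$.
\end{enumerate}
\end{theorem}

The test is given neither the code nor the curve. For $b=1$ the hypothesis reads
\[
  \eps_0<1-\sqrt R.
\]
The right side is the Johnson radius, the fraction of errors that the holder of
the key can handle with the Guruswami--Sudan decoder \cite{GS99}. For general
$b$, the bound $R_\star$ is within $q^{-b}$ of the Koetter--Vardy soft-decoding
bound \cite{KV03}; see Remark~\ref{rem:kv}. So the secret permutations fail in
nearly the whole range where these decoders work.

\paragraph{Consequences.}
Section~\ref{sec:consequences} derives three further statements. The general
permuted puzzles conjecture is false, even if each sample reveals only a small
constant fraction of a codeword. An adversary with polynomially many samples can
learn a circuit that recognizes a single fresh codeword with any desired constant
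error. Finally, the low-degree conjecture has a counterexample with a uniform
polynomial-time sampler, as asked for in \cite{Mao26}, in which all induced
subgraphs on $cn$ vertices are exactly uniform.

Our results concern fixed alphabets. They do not refute the separate conjecture
on permuted Reed--Solomon codes \cite[Conjecture~3.2]{CGGMW25}, which suffices
for the edit-robust pseudorandom codes of that paper.

\subsection{Technical overview}

We start from an idea of \cite{Mao26}. Write $T=\Theta(\log n)$ samples as the
rows of a matrix, and regard each column as a point in $T$-dimensional space. The
coordinate permutation does not change this set of points. Moreover, linear
algebra on $2^{O(T)}$ monomials takes polynomial time.

The rank test of \cite{Mao26} needs many columns to escape the noise entirely. It
also needs the products of $\Theta(\log n)$ codewords to span a small space. For
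an AG code over a fixed field, the degree bound on a product of $s$ codewords is
already vacuous at the constant $s=1/R$. We remove both requirements by using
multiplicities.

\paragraph{Interpolating near noisy columns.}
The noiseless columns $x_1,\ldots,x_N$ lie on a curve of degree at most $RN$.
Hence a polynomial of degree $d$ vanishes on the curve if its average
multiplicity at the $x_j$ exceeds $Rd$. Only the ratio of multiplicity to degree
matters, so $d$ may be of order $\log n$. We use polynomials of degree less than
a constant $\Delta$ in each variable. For each observed point $y$ we define a
subspace $I_y$ whose members have high multiplicity at every point that the noise
is likely to have turned into $y$. By concentration of measure, the codimension
of $I_y$ is only an $e^{-\Omega(T)}$ fraction of the dimension.

\paragraph{Removing the key.}
One symbol of the AG code occupies $b$ columns. Their positions and their symbol
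permutations are unknown, but there are only $(q!\,n)^b$ possibilities. We impose
the conditions $I_y$ for all of them at once. When $T$ is a large multiple of
$\log n$, the resulting space $W$ still has almost full dimension. Wrong guesses
only shrink $W$, and the right ones force all of $W$ to vanish to high order
along the curve.

\paragraph{Stable zeros.}
Uniform columns can also produce common zeros of high multiplicity, for example
near the columns themselves. The zeros on the curve differ in that they persist
when any $w$ columns are deleted. For uniform columns, a dimension count shows
that a typical point is a common zero with probability at most $1/2$, even if we
use many more than $n$ columns. A short inequality for monotone events turns this
into a bound of $2n^{-w-1}$ on the probability that the point survives all
deletions of $w$ columns. There are only $n^{O(1)}$ points, so a constant $w$
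suffices.

\paragraph{Sources of the techniques.}
Interpolation with multiplicities is due to Guruswami and Sudan \cite{GS99}, and
the choice of multiplicities from the channel is due to Koetter and Vardy
\cite{KV03}. Coppersmith and Sudan \cite{CS03} interpolate in many variables to
find a curve among noisy points. Our codimension estimate is the count behind
Roth's auxiliary polynomial \cite{Roth55}. Passing to derivatives to obtain
high-order vanishing follows \cite{DKSS13}. In cryptanalysis, the closest methods
are the higher-order vanishing distinguisher of Hemmert and Wiemers \cite{HW26}
and the quasipolynomial hold-out distinguisher of Ghoshal, Ishai, Jain, and Sun
\cite{GIJS26} for McEliece keys. Those distinguishers start from a noiseless
description of the code, as does the attack on AG codes in \cite{CMP17}. Here
every column is corrupted.

\subsection{Organization and notation}

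\paragraph{Organization.}
Section~\ref{sec:codes} constructs the codes. Section~\ref{sec:test} defines the
test and proves Theorems~\ref{thm:main} and~\ref{thm:general}.
Section~\ref{sec:consequences} proves the three consequences, and
Section~\ref{sec:discussion} describes what remains open.

\paragraph{Notation and conventions.}
Constants may depend on every parameter other than $n$ and the code. We put
$Q=q^b$ and $\KK=\FF_Q$, and fix an $\FF_q$-linear bijection
$\iota:\FF_q^b\to\KK$. Maps on symbols act on vectors entry by entry.

For $P\in\KK[X_1,\ldots,X_T]$, the Hasse derivatives $P^{(\bi)}$ are defined by
$P(X+H)=\sum_{\bi}P^{(\bi)}(X)H^{\bi}$. The multiplicity $\mult_zP$ is the least
$|\bi|=i_1+\cdots+i_T$ with $P^{(\bi)}(z)\neq0$, and it is infinite for $P=0$. In
every characteristic, $\mult_zP^{(\bi)}\geq\mult_zP-|\bi|$
\cite[Section~2]{DKSS13}.

We use Hoeffding's inequality in the following form. A sum of $M$ independent
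variables in $[0,\Delta]$ exceeds its mean by $\delta\Delta M$ or more with
probability at most $e^{-2\delta^2M}$. The same bound holds for the lower tail.

\section{Codes with linear dual distance}
\label{sec:codes}

This section recalls the facts about AG codes that we need and then defines the
codes of Theorem~\ref{thm:main}.

\subsection{Background on algebraic-geometry codes}

Take a smooth, projective, geometrically irreducible curve of genus $g$ over
$\KK$. Let $p_1,\ldots,p_N$ be distinct rational points, and let $G$ be a divisor
whose support avoids them. Write $L(G)$ for its Riemann--Roch space. The
associated AG code is
\[
  \bigl\{(f(p_1),\ldots,f(p_N)):f\in L(G)\bigr\}\leq\KK^N.
\]
Applying $\iota^{-1}$ to each symbol gives its \emph{$q$-ary image}, a linear
code in $\FF_q^{bN}$.

\begin{lemma}[{\cite[Chapters~1 and~2]{Sti09}}]
\label{lem:ag}
In this setting the following hold.
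\begin{enumerate}
\item A homogeneous polynomial of degree $h\geq0$ in elements of $L(G)$ lies in
$L(hG)$. Every nonzero $f\in L(hG)$ satisfies
$\sum_{j}\ord_{p_j}f\leq h\deg G$.
\item If $\deg G<N$, the AG code has dimension at least $\deg G-g+1$, minimum
distance at least $N-\deg G$, and dual distance at least $\deg G-2g+2$.
\end{enumerate}
\end{lemma}

We use the Garcia--Stichtenoth tower, together with the algorithm of Shum et al.\
for its codes.

\begin{lemma}[\cite{GS96,SAKSD01}]
\label{lem:tower}
Fix $Q=\ell^2$. For every $i\geq1$ there is a curve over $\FF_Q$ of genus at most
$\ell^i$ with distinct rational points $p_\infty,p_1,\ldots,p_N$, where
$N=(\ell-1)\ell^i$. For $0\leq u<N$, a generator matrix of the AG code with
divisor $u\,p_\infty$ can be computed deterministically in time polynomial in
$N$.
\end{lemma}

\subsection{Construction and dual distance}

\begin{proposition}
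\label{prop:codes}
Fix $q$ and $\eps_0\in(0,\eps_q)$. There are constants $b$, $c>0$, and
$0<R<R_\star(q,b,\eps_0)$ such that, for all large $n$, one can construct in
deterministic polynomial time a code $C_n\leq\FF_q^n$ of type $(b,R,cn)$ whose
dual distance exceeds $cn$. For infinitely many $n$, its minimum distance exceeds
$cn$.
\end{proposition}

\begin{proof}
Put $\beta=1+(q-1)(1-\eps_0)^2$. The assumption $\eps_0<\eps_q$ is equivalent to
$\beta>\sqrt q$. For even $b$, let $\ell=q^{b/2}$ and $R=3/(\ell-1)$. Then
\[
  \frac{R_\star(q,b,\eps_0)}{R}=\frac{\beta^b-1}{3(q^{b/2}+1)}
  \longrightarrow\infty\qquad(b\to\infty).
\]
Fix an even $b$ for which this ratio exceeds one. Since $R_\star\leq1$, we have
$\ell\geq5$. Put $c=1/(bQ)$.

Given $n$, take the largest $i$ for which $N=(\ell-1)\ell^i$ satisfies
$bN\leq n$. Then $n<b\ell N$, so $\ell^i>cn$. Use the curve of
Lemma~\ref{lem:tower} with $G=3\ell^ip_\infty$, so that $\deg G=RN$. By
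Lemma~\ref{lem:ag}, the AG code has dimension and dual distance greater than
$\ell^i$, and minimum distance at least $(\ell-4)\ell^i\geq\ell^i$.

Let $C_n$ be the direct sum of its $q$-ary image and $\FF_q^{n-bN}$. Any $\ell^i$
coordinates of the image come from at most $\ell^i$ symbols, and these symbols
are independent and uniform in $\KK$. Hence any $\ell^i$ coordinates of $C_n$ are
independent and uniform. When $n=bN$, the minimum distance of $C_n$ is at least
that of the AG code.
\end{proof}

\section{A polynomial-time distinguisher without the key}
\label{sec:test}

Fix $q,b,\eps_0,R,r$ as in Theorem~\ref{thm:general}. After increasing $\eps_0$
and $R$ slightly, we may assume that both are rational.

\subsection{The stable-zero test}

\paragraph{Parameters.}
Resampling a symbol of $\FF_q$ has the same effect as adding an independent
error that is zero with probability $1-\eps$ and uniform otherwise. Let
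$\nu_\eps$ be the law on $\KK$ of $\iota$ applied to $b$ independent such errors.
A direct calculation gives
\begin{equation}
\label{eq:collision}
  \sum_{e\in\KK}\nu_\eps(e)\,\nu_{\eps_0}(e)
  =\left(\frac{1+(q-1)(1-\eps)(1-\eps_0)}{q}\right)^{b}.
\end{equation}
Put $\kappa=\sum_e\nu_{\eps_0}(e)^2$. Then
$R_\star(q,b,\eps_0)=(Q\kappa-1)/(Q-1)$, so our hypothesis gives $R<1$ and
\begin{equation}
\label{eq:delta}
  \delta:=\frac1{16}\left(\kappa-R-\frac{1-R}{Q}\right)>0.
\end{equation}
Choose an integer $m$ such that $\Delta:=Qm$ is at least $1/\delta$. Choose an
integer $a\geq3$ with $2\delta^2a\geq3b+2$. Set
\[
  T=a\lceil\log_2n\rceil,\quad
  d=\bigl\lfloor(\tfrac12+\delta)\Delta T\bigr\rfloor,\quad
  \theta=\bigl\lfloor\tfrac12(m-1)T\bigr\rfloor,\quad
  w=\lceil2a\log_2Q\rceil+r.
\]
Only $w$ depends on $r$. For $n\geq2$ we have
\begin{equation}
\label{eq:sizes}
  e^{-2\delta^2T}\leq n^{-3b-2},\qquad
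  Q^T\leq n^{w-r},\qquad
  \theta\leq\frac{\Delta T}{2Q}.
\end{equation}

\begin{remark}
\label{rem:kv}
On this channel, the Koetter--Vardy condition for soft decoding is $R<\kappa$.
Since $\kappa\geq1/Q$, we have $\kappa-R_\star=(1-\kappa)/(Q-1)\leq1/Q$.
\end{remark}

\paragraph{The conditions imposed by one point.}
Let $\sV\leq\KK[X_1,\ldots,X_T]$ be the space of polynomials of degree less than
$\Delta$ in each variable. It has dimension $\Delta^T$, and all codimensions
below are taken in $\sV$. For $e\in\KK$ put
$\Delta_e=\lfloor\nu_{\eps_0}(e)\Delta\rfloor$. The score of an error vector is
\[
  \score(e_1,\ldots,e_T)=\sum_{t=1}^T\Delta_{e_t}\in[0,\Delta T].
\]

Let $F(X)=\prod_{e\in\KK}(X+e)^{\Delta_e}$, which has degree at most $\Delta$. By
division with remainder and partial fractions, the polynomials
\[
  \frac{F(X)}{(X+e)^k}\quad(e\in\KK,\ 1\leq k\leq\Delta_e),
  \qquad
  X^iF(X)\quad(0\leq i<\Delta-\deg F)
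\]
form a basis of the univariate polynomials of degree less than $\Delta$. Give
cost $k$ to $F/(X+e)^k$ and cost zero to $X^iF$. For every $y\in\KK^T$, the
products $\prod_tu_t(X_t-y_t)$ of such basis elements form a basis of $\sV$.
Define
\[
  I_y=\operatorname{span}\left\{\prod_{t=1}^Tu_t(X_t-y_t):
  \sum_{t=1}^T\cost(u_t)\leq\left(\frac\kappa2+2\delta\right)\Delta T\right\}.
\]

\begin{lemma}
\label{lem:local}
For every $y\in\KK^T$ we have $\codim I_y\leq e^{-2\delta^2T}\Delta^T$. Moreover,
for every $P\in I_y$ and every $x\in\KK^T$,
\[
  \mult_xP\geq\score(y-x)-\left(\frac\kappa2+2\delta\right)\Delta T.
\]
\end{lemma}

\begin{proof}
The cost of a uniformly chosen univariate basis element lies in $[0,\Delta]$. Its
mean is
\[
  \frac1\Delta\sum_{e\in\KK}\frac{\Delta_e(\Delta_e+1)}2
  \leq\frac{\kappa\Delta+1}2\leq\left(\frac\kappa2+\delta\right)\Delta.
\]
By Hoeffding's inequality, the definition of $I_y$ omits at most an
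$e^{-2\delta^2T}$ fraction of the product basis.

For every $e\in\KK$, a basis element $u$ vanishes at $-e$ to order at least
$\Delta_e-\cost(u)$. Thus $\prod_tu_t(X_t-y_t)$ has multiplicity at least
$\score(y-x)-\sum_t\cost(u_t)$ at $x$. A common lower bound on multiplicities is
preserved by linear combinations.
\end{proof}

\paragraph{The conditions imposed by a set of columns.}
Let $\Omega=[n]\times\FF_q^T$ be the set of labeled columns. A matrix
$Y\in\FF_q^{T\times n}$ with columns $Y_1,\ldots,Y_n$ gives the set
$A_Y=\{(j,Y_j):j\in[n]\}$. For any $A\subseteq\Omega$, let
$\Gamma(A)\subseteq\KK^T$ consist of all points
\[
  \iota\bigl(\tau_1(y^1),\ldots,\tau_b(y^b)\bigr),
\]
where $y^1,\ldots,y^b$ are columns that occur in $A$ and $\tau_1,\ldots,\tau_b$
are permutations of $\FF_q$. Then $|\Gamma(A)|\leq(q!\,|A|)^b$. Write $\sV_h$ for
the homogeneous part of $\sV$ of degree $h$, and define
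\begin{align*}
  W(A)&=\bigoplus_{h=0}^{d}\Bigl(\sV_h\cap\bigcap_{y\in\Gamma(A)}I_y\Bigr),\\
  Z(A)&=\bigl\{z\in\KK^T:\mult_zP>\theta\text{ for every }P\in W(A)\bigr\}.
\end{align*}
Two properties follow from the definitions. First, $A\subseteq A'$ implies
$Z(A)\subseteq Z(A')$. Second, the map $A\mapsto Z(A)$ commutes with permutations
of the $T$ rows.

Call $z\in\KK^T$ \emph{balanced} if its orbit under these permutations has at
least $Q^T/n$ elements. There are at most $(T+1)^Q$ orbits, so for a uniform
$z\in\KK^T$ and large $n$,
\begin{equation}
\label{eq:balanced}
  \Pr\{z\text{ is not balanced}\}\leq\frac{(T+1)^Q}{n}\leq n^{-1/2}.
\end{equation}
A \emph{stable zero} of $A$ is a balanced point that lies in $Z(A\setminus J)$
for every $J\subseteq A$ with $|J|\leq w$. A stable zero of $A$ is also a stable
zero of every superset of $A$. The test accepts $Y$ exactly when $A_Y$ has a
stable zero; see Algorithm~\ref{alg:test}.

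\begin{algorithm}[htbp]
\DontPrintSemicolon
\LinesNumbered
\caption{Stable-zero test}\label{alg:test}
\KwIn{A matrix $Y\in\FF_q^{T\times n}$ whose rows are the samples.}
$S\gets$ the set of balanced points of $\KK^T$\;
\ForEach{$J\subseteq A_Y$ with $|J|\leq w$}{
  List $\Gamma(A_Y\setminus J)$ and compute a basis of $W(A_Y\setminus J)$\;
  Remove from $S$ each point at which some basis element has multiplicity at
  most $\theta$\;
}
Accept if $S\neq\varnothing$, and reject otherwise\;
\end{algorithm}

\subsection{No stable zero under the uniform distribution}

We first show that $Z(A)$ is sparse whenever $A$ is not too large.

\begin{lemma}
\label{lem:density}
For large $n$, every $A\subseteq\Omega$ with $|A|\leq4n^3$ satisfies
$|Z(A)|\leq Q^T/(4n)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, at most an $e^{-2\delta^2T}$ fraction of the monomials
in $\sV$ have degree greater than $d$. Intersecting with one space $I_y$ lowers
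the dimension of each of the $d+1$ homogeneous parts by at most $\codim I_y$.
Lemma~\ref{lem:local} and \eqref{eq:sizes} therefore give
\[
  \frac{\codim W(A)}{\Delta^T}
  \leq\Bigl(1+(d+1)(4\,q!\,n^3)^b\Bigr)n^{-3b-2}\leq\frac1{8n}
\]
for large $n$, because $d=O(\log n)$.

A univariate polynomial of degree less than $\Delta=Qm$ is determined by its
Hasse derivatives of orders $0,\ldots,m-1$ at the $Q$ points of $\KK$. Taking
tensor products, we see that the functionals
\[
  P\mapsto P^{(\bi)}(z),\qquad z\in\KK^T,\quad\bi\in\{0,\ldots,m-1\}^T,
\]
form a basis of the dual of $\sV$. By the symmetry $i_t\mapsto m-1-i_t$, at least
half of these indices $\bi$ satisfy $|\bi|\leq\theta$. The functionals with
$z\in Z(A)$ and $|\bi|\leq\theta$ all vanish on $W(A)$. Hence
\[
  |Z(A)|\cdot\frac{m^T}{2}\leq\codim W(A)\leq\frac{Q^Tm^T}{8n}.\qedhere
\]
\end{proof}

The next lemma converts a constant probability into a very small one, at the
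price of a few deletions. Its proof follows Talagrand's induction method
\cite{Tal95}. For a finite set $\Omega$, let $\Omega_p$ be the random subset that
contains each element independently with probability $p$. For a nonempty family
$\sD$ of subsets of $\Omega$ that is closed under taking subsets, put
\[
  \del_{\sD}(A)=\min\{|J|:A\setminus J\in\sD\}.
\]

\begin{lemma}
\label{lem:deletion}
For every such $\Omega$ and $\sD$, every $\lambda\geq1$, and every
$p\in(0,1/\lambda)$,
\[
  \E\,\lambda^{\del_{\sD}(\Omega_p)}\leq\frac1{\Pr\{\Omega_{\lambda p}\in\sD\}}.
\]
\end{lemma}

\begin{proof}
We use induction on $|\Omega|$. For $\Omega=\varnothing$ both sides equal one.
Otherwise fix $\omega\in\Omega$, let $\Omega'=\Omega\setminus\{\omega\}$, and put
\[
  \sD_0=\{S\subseteq\Omega':S\in\sD\},\qquad
  \sD_1=\{S\subseteq\Omega':S\cup\{\omega\}\in\sD\}\subseteq\sD_0.
\]
Let $g_i=\Pr\{\Omega'_{\lambda p}\in\sD_i\}$. Then $g_0>0$, since
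$\varnothing\in\sD_0$. Put $u=g_1/g_0\in[0,1]$.

For $S\subseteq\Omega'$ we have $\del_{\sD}(S)=\del_{\sD_0}(S)$. By deleting
$\omega$ we get $\del_{\sD}(S\cup\{\omega\})\leq1+\del_{\sD_0}(S)$. If $\sD_1$ is
nonempty, then by keeping $\omega$ we get
$\del_{\sD}(S\cup\{\omega\})\leq\del_{\sD_1}(S)$. With the convention
$1/0=\infty$, the induction hypothesis gives
\[
  \E\,\lambda^{\del_{\sD}(\Omega_p)}
  \leq\frac{1-p+p\min\{\lambda,1/u\}}{g_0}.
\]
We claim that $\min\{\lambda,1/u\}-1\leq\lambda(1-u)$. If $u\geq1/\lambda$, the
left side is $(1-u)/u\leq\lambda(1-u)$. If $u<1/\lambda$, it is
$\lambda-1\leq\lambda-\lambda u$. So, with $x=\lambda p(1-u)\in[0,1)$,
\[
  \E\,\lambda^{\del_{\sD}(\Omega_p)}\leq\frac{1+x}{g_0}
  \leq\frac1{g_0(1-x)}
  =\frac1{(1-\lambda p)g_0+\lambda p\,g_1}.
\]
The last denominator is $\Pr\{\Omega_{\lambda p}\in\sD\}$.
\end{proof}

\begin{proposition}
\label{prop:null}
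For large $n$, a uniform $Y\in\FF_q^{T\times n}$ is accepted with probability at
most $n^{-r}$.
\end{proposition}

\begin{proof}
Take $\Omega=[n]\times\FF_q^T$, $p=n/q^T$, and $\lambda=n$. Since $q^T\geq n^3$,
we have $\lambda p<1$. The set $\Omega_{\lambda p}$ has expected size $n^3$, so
the event $\mathcal E=\{|\Omega_{\lambda p}|\leq4n^3\}$ has probability at least
$3/4$.

Fix a balanced point $z$. Row permutations preserve both the law of
$\Omega_{\lambda p}$ and the event $\mathcal E$. Hence
$\Pr\{\mathcal E,\ z'\in Z(\Omega_{\lambda p})\}$ is the same for all $z'$ in the
orbit of $z$. Summing over the orbit and applying Lemma~\ref{lem:density},
\[
  \frac{Q^T}{n}\Pr\{\mathcal E,\ z\in Z(\Omega_{\lambda p})\}
  \leq\E\bigl[\mathbf 1_{\mathcal E}\,|Z(\Omega_{\lambda p})|\bigr]
  \leq\frac{Q^T}{4n}.
\]
The family $\sD_z=\{A:z\notin Z(A)\}$ is closed under taking subsets, and we have
just shown that $\Pr\{\Omega_{\lambda p}\in\sD_z\}\geq3/4-1/4=1/2$. The point $z$
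is a stable zero of $A$ exactly when $\del_{\sD_z}(A)\geq w+1$. By
Lemma~\ref{lem:deletion} and Markov's inequality, $z$ is a stable zero of
$\Omega_p$ with probability at most $2n^{-w-1}$. A union bound over $z$ and
\eqref{eq:sizes} show that $\Omega_p$ has a stable zero with probability at most
$2n^{-r-1}$.

It remains to couple $Y$ with $\Omega_p$. For each $j$, choose $Y_j$ uniformly
among the columns that have label $j$ in $\Omega_p$. If there is none, choose
$Y_j$ uniformly in $\FF_q^T$. The columns $Y_j$ are independent, and they are
uniform by symmetry. We have $A_Y\subseteq\Omega_p$ except with probability at
most $n(1-p)^{q^T}\leq ne^{-n}$. Stable zeros pass to supersets, so $Y$ is
accepted with probability at most $2n^{-r-1}+ne^{-n}\leq n^{-r}$.
\end{proof}

\subsection{Stable zeros of noisy codewords}

Fix an AG code over $\KK$ with $\deg G\leq RN$. For $f_1,\ldots,f_T\in L(G)$,
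write
\[
  x_j=(f_1(p_j),\ldots,f_T(p_j))\in\KK^T,\qquad j\in[N].
\]
The only property that we need of the error vectors $e_1,\ldots,e_N\in\KK^T$ is
\begin{equation}
\label{eq:score}
  \sum_{j=1}^N\score(e_j)\geq(\kappa-2\delta)\Delta TN.
\end{equation}

\begin{lemma}
\label{lem:score}
Suppose that the $TN$ entries of $e_1,\ldots,e_N$ are independent with law
$\nu_\eps$, where $\eps\leq\eps_0$. Then \eqref{eq:score} fails with probability
at most $n^{-N}$.
\end{lemma}

\begin{proof}
By \eqref{eq:collision}, the mean contribution of one entry is
\[
  \sum_{e\in\KK}\nu_\eps(e)\Delta_e
  \geq\Delta\sum_{e\in\KK}\nu_\eps(e)\nu_{\eps_0}(e)-1
  \geq(\kappa-\delta)\Delta.
\]
Hoeffding's inequality bounds the failure probability by
$e^{-2\delta^2TN}\leq n^{-N}$.
\end{proof}

\begin{lemma}
\label{lem:curve}
Suppose that \eqref{eq:score} holds, and that $A\subseteq\Omega$ satisfies
$x_j+e_j\in\Gamma(A)$ for all but at most $\delta N$ indices $j$. Then
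$x_1,\ldots,x_N\in Z(A)$.
\end{lemma}

\begin{proof}
It suffices to show that $P^{(\bi)}(x_j)=0$ for every $j$, every nonzero
homogeneous $P\in W(A)$, and every $\bi$ with $v:=|\bi|\leq\theta$. Let $h\leq d$
be the degree of $P$. We may assume $v\leq h$, since otherwise $P^{(\bi)}=0$.

If $x_j+e_j\in\Gamma(A)$, then $P\in I_{x_j+e_j}$, and Lemma~\ref{lem:local}
gives
\[
  \mult_{x_j}P\geq\score(e_j)-\left(\frac\kappa2+2\delta\right)\Delta T.
\]
For each remaining index, this inequality fails by at most $\Delta T$, because
the right side is at most $\Delta T$. Summing over $j$ and using
\eqref{eq:score},
\begin{equation}
\label{eq:totalmult}
  \sum_{j=1}^N\mult_{x_j}P\geq\left(\frac\kappa2-5\delta\right)\Delta TN.
\end{equation}

The derivative $P^{(\bi)}$ is zero or homogeneous of degree $h-v$. Therefore
\[
  \phi:=P^{(\bi)}(f_1,\ldots,f_T)\in L\bigl((h-v)G\bigr).
\]
Each function $f_t-f_t(p_j)$ vanishes at $p_j$. Expanding $P^{(\bi)}$ around
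$x_j$ thus gives
$\ord_{p_j}\phi\geq\mult_{x_j}P^{(\bi)}\geq\mult_{x_j}P-v$. Suppose that
$\phi\neq0$. Then Lemma~\ref{lem:ag} and \eqref{eq:totalmult} give
\[
  \left(\frac\kappa2-5\delta\right)\Delta T-v\leq R(h-v).
\]
Since $R<1$, $h\leq(\frac12+\delta)\Delta T$, and $v\leq\Delta T/(2Q)$, it
follows that
\[
  \frac\kappa2-5\delta\leq\frac R2+\delta+\frac{1-R}{2Q}.
\]
By \eqref{eq:delta}, this says that $8\delta\leq6\delta$, a contradiction. Hence
$\phi=0$, and $P^{(\bi)}(x_j)=\phi(p_j)=0$ for every $j$.
\end{proof}

\begin{proposition}
\label{prop:planted}
Put $k_0=\max\{\lceil w/\delta\rceil,\,2r+2\}$. Let $n$ be large, let
$C\leq\FF_q^n$ have type $(b,R,k_0)$, and let $\eps\leq\eps_0$. For every key
$\sk$, a matrix $Y$ with independent rows from $\Dist^{\sk}_{C,\eps}$ is accepted
with probability at least $1-n^{-r}$.
\end{proposition}

\begin{proof}
Resampling commutes with the permutations in the key, so we may add the errors
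first and apply the key afterwards. The $T$ codewords restrict to independent
uniform words of the AG code. Represent these by $f_1,\ldots,f_T\in L(G)$. Before
the key is applied, the $b$ noisy columns of the $j$th symbol are mapped by
$\iota$ to $x_j+e_j$, where the errors are as in Lemma~\ref{lem:score}.

The key moves each of these $b$ columns and permutes its symbols. The definition
of $\Gamma$ tries all ways to undo this. Hence $x_j+e_j\in\Gamma(A_Y\setminus J)$
unless $J$ contains one of the $b$ columns. If $|J|\leq w$, there are at most
$w\leq\delta k_0\leq\delta N$ such exceptional indices $j$. So whenever
\eqref{eq:score} holds, Lemma~\ref{lem:curve} shows that every balanced $x_j$ is
a stable zero of $A_Y$.

The AG code has dimension at least $k_0$, so some $k_0$ of its coordinates are
independent and uniform. The corresponding points $x_j$ are independent and
uniform in $\KK^T$. By \eqref{eq:balanced}, the probability that none of them is
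balanced is at most $n^{-k_0/2}$. The test thus rejects with probability at most
$n^{-N}+n^{-k_0/2}\leq n^{-r}$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The two error bounds are Propositions~\ref{prop:null} and~\ref{prop:planted}, and
$a$ was chosen independently of $r$. It remains to bound the running time of
Algorithm~\ref{alg:test}. There are at most $(n+1)^w$ sets $J$, and each gives at
most $(q!\,n)^b$ points $y$. Each $I_y$ has an explicit basis in a space of
dimension $\Delta^T=n^{O(1)}$. So Gaussian elimination over $\KK$ finds a basis
of $W(A_Y\setminus J)$ in polynomial time. There are $Q^T=n^{O(1)}$ points $z$.
The size of an orbit is a multinomial coefficient, and a multiplicity is found by
expanding a polynomial of $\sV$ around $z$. Both take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
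Take the codes and the constants $b,R,c$ from Proposition~\ref{prop:codes}. Apply
Theorem~\ref{thm:general} with $r=1$, noting that $cn\geq k_0$ for large $n$.
\end{proof}

\section{Puzzles, detectors, and graphs}
\label{sec:consequences}

\subsection{Permuted puzzles}

In the permuted puzzles problem for $C\leq\FF_q^n$, the secret is a uniform
permutation $\pi$ of $[n]\times\FF_q$. Each sample draws a uniform $c\in C$ and
$M$ independent uniform indices $i_1,\ldots,i_M$. It reveals the tokens
$\pi(i_1,c_{i_1}),\ldots,\pi(i_M,c_{i_M})$. The general conjecture, as stated in
\cite[Conjecture~3.3]{CGGMW25}, assumes that $C$ has dual distance
$n^{\Omega(1)}$ and that $M\leq(1-\Omega(1))n$. It asserts that polynomially many
samples for $C$ are computationally indistinguishable from samples for the full
space $\FF_q^n$.

\begin{corollary}
\label{cor:puzzles}
Fix $\beta\in(0,1)$ and let $M=\lfloor\beta n\rfloor$. There are a fixed prime
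power $q$ and explicit codes $C_n\leq\FF_q^n$ of dual distance $\Omega(n)$ whose
puzzle samples can be distinguished from those of $\FF_q^n$ in randomized
polynomial time, with advantage $1-o(1)$.
\end{corollary}

\begin{proof}
We use the reduction of \cite{CGGMW25} and keep track of the noise rate. Choose a
rational $0<\rho<1-e^{-\beta}$, and then $q$ with $1-\rho<\eps_q$. Take $C_n$
from Theorem~\ref{thm:main} with $\eps_0=1-\rho$.

Two distinct tokens with the same index never occur in one sample. Two tokens
with different indices occur together with probability $\Omega(1)$, since any two
coordinates are independent and uniform under either hypothesis. So $n$ samples
determine the classes $\pi(\{i\}\times\FF_q)$, except with probability
$e^{-\Omega(n)}$. Order the classes, and the tokens within each class,
lexicographically. This identifies tokens with pairs in $[n]\times\FF_q$ through
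some key $\sk$ that depends only on $\pi$.

For each of $T$ further samples, draw $L\sim\Bin(n,\rho)$ and keep the first $L$
distinct tokens. The number of distinct tokens has mean $(1-e^{-\beta}+o(1))n$.
By the bounded differences inequality, it is at least $L$ except with probability
$e^{-\Omega(n)}$. Up to this error, each coordinate is kept independently with
probability $\rho$. Fill the other coordinates with uniform symbols. The
resulting word has law $\Dist^{\sk}_{C_n,1-\rho}$ for the code $C_n$, and it is
uniform for the full space. Now apply the test of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Learning a detector}

In a watermarking scheme, the key is used to decide whether one given word is
marked. This ability can be learned from samples. Write $\Unif$ for the uniform
distribution on $\FF_q^n$.

\begin{corollary}
\label{cor:detector}
Fix $q,b,\eps_0,R$ as in Theorem~\ref{thm:general}, and a rational
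$\xi\in(0,1)$. There is a randomized polynomial-time algorithm with the following
property. Let $C_n$ have type $(b,R,k_n)$ with $k_n\to\infty$, and let
$\Dist=\Dist^{\sk}_{C_n,\eps}$ for any key and any $\eps\leq\eps_0$. Given
samples from $\Dist$, the algorithm outputs, with probability $1-o(1)$, a circuit
$H$ such that
\[
  \Pr_{y\sim\Dist}\{H(y)=0\}\leq\xi
  \qquad\text{and}\qquad
  \Pr_{y\sim\Unif}\{H(y)=1\}\leq\xi.
\]
\end{corollary}

\begin{proof}
We fix rows one at a time, as in the hardness amplification argument of Canetti,
Halevi, and Steiner \cite{CHS05}. Put $\zeta=\xi/16$. Since $T=O(\log n)$ does
not depend on $r$, we can choose $r$ in Theorem~\ref{thm:general} so that
$n^{-r}\leq\zeta^T/8$.

Let $u$ be a list of $t\leq T$ rows. Let $\alpha(u)$ be the probability that the
test accepts when the other $T-t$ rows are drawn from $\Unif$. Let $\beta(u)$ be
the probability that it rejects when they are drawn from $\Dist$. Draw and store
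polynomially many completions of each length and each kind, and let
$\hat\alpha,\hat\beta$ be the empirical frequencies. There are at most $2q^{nT}$
lists, and $\zeta^{-T}=n^{O(1)}$. By Hoeffding's inequality and a union bound,
with probability $1-o(1)$ all these estimates are within $\zeta^T/8$ of the true
values. Assume that this happens.

Call a list of $t$ rows \emph{good} if
$\hat\alpha(u)+\hat\beta(u)\leq\zeta^{T-t}/2$. The empty list is good. No list of
$T$ rows is good, since then $\hat\alpha+\hat\beta=1$. Start with the empty list.
Given a good list $u$, draw $n$ fresh words from each of $\Dist$ and $\Unif$. If
$(u,y)$ is good for one of these words $y$, append it and repeat. Otherwise stop
and output
\[
  H(y)=\mathbf 1\{\hat\alpha(u,y)>\hat\beta(u,y)\}.
\]
The procedure stops at a good list $u$ of some length $t<T$. Except with
probability $T(1-\xi/2)^n$, the words $y$ for which $(u,y)$ is good then have
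mass at most $\xi/2$ under both distributions.

Suppose that $(u,y)$ is not good and $H(y)=1$. Then
$\hat\alpha(u,y)>\zeta^{T-t-1}/4$, and so $\alpha(u,y)>\zeta^{T-t-1}/8$. On the
other hand, $\E_{y\sim\Unif}\alpha(u,y)=\alpha(u)\leq\zeta^{T-t}$. By Markov's
inequality, such words have mass at most $8\zeta=\xi/2$ under $\Unif$. This
proves the second bound. The first follows in the same way, with $\beta$ and
$\Dist$ in place of $\alpha$ and $\Unif$.
\end{proof}

\subsection{Graphs with uniform induced subgraphs}

We now insert our codes into the alternating-form construction of \cite{Mao26}.

\begin{corollary}
\label{cor:graphs}
Fix $\eps_0\in(0,\eps_2)$. There are $c>0$ and relabeling-invariant distributions
on $n$-vertex graphs, exactly samplable in expected polynomial time without
advice, with the following properties for large $n$. The subgraph induced on any
fixed set of at most $cn$ vertices is uniform. After the edges are resampled at
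any rate $\eps\leq\eps_0$, a deterministic polynomial-time test distinguishes the
graph from $G(n,1/2)$ with error $o(1)$.
\end{corollary}

\begin{proof}
Let $v_1,\ldots,v_n\in\FF_2^K$ be the columns of a generator matrix of the binary
code $C_n$ from Proposition~\ref{prop:codes}. Draw a uniform alternating bilinear
form $B$ on $\FF_2^K$, give the pair $\{i,j\}$ the value $B(v_i,v_j)$, and
relabel the vertices uniformly. Any set of at most $cn$ of the vectors $v_i$ is
linearly independent and so extends to a basis. The values of $B$ on pairs of
distinct basis vectors are independent uniform bits. This proves the claim about
induced subgraphs.

Use vertices $1,\ldots,T$ as anchors. Let $A$ consist of the labeled columns that
record the edges from each vertex $j>T$ to the anchors. Accept if $A$ has a
stable zero, with $r=1$. Under $G(n,1/2)$, the set $A$ is contained in $A_Y$ for
a uniform matrix $Y$, so Proposition~\ref{prop:null} applies.

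For the planted graph, condition on the relabeling. If an anchor carries the
vector $v$, then $(B(v,v_i))_{i\in[n]}$ is a codeword of $C_n$. The $T$ anchors
therefore define functions $f_1,\ldots,f_T\in L(G)$ and points $x_j$. The errors
on edges between anchors and other vertices are independent. Assign independent
dummy errors to the $T$ unobserved columns. Then \eqref{eq:score} holds with
probability $1-o(1)$. After deleting $w$ columns, at most $T+w\leq\delta N$
symbols have a missing column. By Lemma~\ref{lem:curve}, every balanced $x_j$ is
a stable zero of $A$. Finally, fix a symbol $j$ none of whose $b$ coordinates
belongs to an anchor. Since $T+b\leq cn$, the point $x_j$ is uniform, and so it
is balanced with probability $1-o(1)$.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{High noise over the binary field.}
Theorem~\ref{thm:main} leaves open the binary case with $\eps\geq\eps_2$. The
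threshold comes from the Drinfeld--Vl\u{a}du\c{t} bound
$N\leq(\sqrt Q-1+o(1))g$; see \cite[Chapter~7]{Sti09}. The dual distance estimate
in Lemma~\ref{lem:ag} requires $\deg G>2g-2$, and hence
$R\geq(2-o(1))/(\sqrt Q-1)$. For $\eps\geq\eps_q$, however,
$R_\star\leq1/(\sqrt Q+1)$ for every $b$. To go further with
Theorem~\ref{thm:general}, one would need AG codes of large dual distance whose
divisors have degree below the genus.

\paragraph{Large alphabets.}
The test tries all $q!$ relabelings of a column. It therefore gives nothing for
Reed--Solomon codes, where $q$ is about $n$. Our results show that their security
cannot be inferred from a general principle about dual distance, permutations,
and noise alone. Whether Conjecture~\ref{conj} holds for $q=n^{\Omega(1)}$ is
open.

\paragraph{Efficiency and key recovery.}
The exponent in the running time is a very large constant, and we make no claim
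about practical parameters. Corollary~\ref{cor:detector} learns to recognize
codewords, but it does not recover the key or remove the noise. For random
codewords, most of the noiseless points $x_j$ are stable zeros. A description of
all the stable zeros in that case would be a natural first step toward decoding.

\section*{Statement on the use of AI}
\addcontentsline{toc}{section}{Statement on the use of AI}

This paper was written by an AI system. Its proofs have not been refereed or
formally verified.

\end{document}
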